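# Sharp Limits on Input Elimination When Sampling Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many probes of an unknown discrete memoryless channel (DMC) are needed, in the worst case, before an unused input can be discarded at a capacity loss of at most $\epsilon$. For fixed alphabets with $|\mathcal X|\ge 2|\mathcal Y|-1$, the answer changes abruptly as the capacity $C$ crosses $\ln(|\mathcal Y|-1)$. Let $\gamma$ be the input's Kuhn–Tucker slack. Above the threshold, the cost is $\Theta(\gamma^{-2})$ for small $\gamma$ and $\epsilon\ll\gamma$, as for a bandit arm. Below it, the cost is $\Theta(\gamma^{-4})$ for small $\gamma$ and $\epsilon\ll\gamma^2$, provided the capacity-achieving output probabilities exceed a small constant. Without that proviso, it is $\Theta((\epsilon\ln(1/\epsilon))^{-2(1-\gamma/C)})$ for fixed $0<\gamma<C$ as $\epsilon\to0$.**

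**Two examples concern the sampling strategy of Tope and Morris. For every large initial batch size, there is a $7\times4$ channel on which their rule discards a needed input with probability close to one. On a second family, with $|\mathcal Y|=\Theta(\ln|\mathcal X|)$ and $\epsilon=1/|\mathcal X|$, every correct elimination algorithm that samples its surviving inputs equally saves at most a polylogarithmic factor over sampling all inputs. A different algorithm saves a factor of nearly $|\mathcal X|$ there.**

## I. Introduction

A sender who does not know the channel must probe it before choosing a code. When there are many more inputs than outputs, most inputs are not needed to achieve capacity, and it is natural to drop them as soon as the data allow. This paper asks how soon that is.

Suppose Alice chooses inputs $x\in\mathcal X$ one at a time, and Bob reports each output $y\in\mathcal Y$. Write $K=|\mathcal X|$ and $M=|\mathcal Y|$. The channel law $W$ has one row $w_x$ for each input, the probability mass function (*pmf*) of the output given $x$. An input *pmf* $u$ produces the output *pmf* $uW$ and the mutual information $I(u,W)$. All logarithms are natural. With $D$ the Kullback–Leibler (KL) divergence, the capacity is

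$$C(W)=\max_u I(u,W)=\min_q\max_x D(w_x\|q).\tag{1}$$

The minimizer $v$ is unique and is the output *pmf* of every optimal $u$ [3], [4]. We call $v$ the *center* of the channel. The *slack* of input $x$ is

$$\gamma_x=C(W)-D(w_x\|v)\ge0 .$$

No optimal $u$ uses an input with positive slack.

Tope and Morris [1], building on their compound-channel bound [2], proposed sampling all surviving inputs equally and discarding those whose estimated slack exceeds a margin. The margin is twice their error bound for mutual information, roughly $n^{-1/2}$ after $n$ probes per input. They report savings of up to about $K/M$. The rule parallels action elimination for bandits, where an arm with gap $\gamma$ is removed after about $\gamma^{-2}$ samples [5], [6]. Egger et al. [7] obtain that scaling, up to logarithms, for eliminating whole channels by comparing their capacities. Eliminating an input differs from both problems, because its slack is measured from a center that is itself unknown.

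The closest results we know are deterministic. The center of a smallest enclosing Euclidean ball obeys a square-root perturbation bound [8]. Screening rules for enclosing balls [9] and sparse regression [10] use margins of the order of the square root of an optimality gap. Our $\gamma^{-4}$ upper bound adapts this known mechanism. Those works do not give sampling lower bounds, a capacity threshold, or the effect of rare outputs. We also borrow the pseudo-capacity of [7], the standard change-of-measure argument for bandits [6], [11], and optimistic sampling [12].

We make three contributions: (1) the worst-case cost of discarding an input, up to constants, on both sides of $C=\ln(M-1)$; (2) a counterexample to the elimination rule of [1]; and (3) a channel on which no change to that rule recovers the saving $K/M$, although the saving is attainable.

Section II states the main theorem. Sections III and IV prove its upper and lower bounds. Section V gives the two examples, and Section VI concludes.

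## II. Safe Input Elimination

A *procedure* chooses probes adaptively, possibly at random, and may at any time discard inputs permanently. Let $W_S$ be the channel restricted to a set $S$ of inputs. The procedure is *$(\epsilon,\delta)$-safe* if, on every $K\times M$ channel, the set $S$ of inputs it never discards satisfies $C(W_S)\ge C(W)-\epsilon$ with probability at least $1-\delta$.

Let $\mathcal W(C,\kappa)$ be the class of $K\times M$ channels with capacity $C$ whose center satisfies $\min_y v(y)\ge\kappa$. Define $N^*$ as the least $N$ for which some $(\epsilon,\delta)$-safe procedure has the following property. On every channel in $\mathcal W(C,\kappa)$, with probability at least $1/2$, it discards all inputs of slack at least $\gamma$ within $N$ probes.

**Theorem II.1** *Cost of Discarding an Input.* Fix $M\ge2$, $K\ge2M-1$ and $0<C<\ln M$. There are constants $\kappa_0=\kappa_0(M,C)>0$ and $c>0$ such that the following hold for all $0<\delta\le1/16$.

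(a) If $C>\ln(M-1)$ and $\kappa=0$, then for $0<\gamma\le c$ and $0\le\epsilon\le c\gamma$,
$$N^*=\Theta\big(\gamma^{-2}\ln(1/\delta)\big).$$

(b) If $C<\ln(M-1)$ and $0<\kappa\le\kappa_0$, then for $0<\gamma\le c$ and $0\le\epsilon\le c\gamma^2$,
$$N^*=\Theta\big(\gamma^{-4}\ln(1/\delta)\big).$$

(c) If $C<\ln(M-1)$, $\kappa=0$ and $0<\gamma<C$, then for $0<\epsilon\le c$,
$$N^*=\Theta\Big(\big(\epsilon\ln(1/\epsilon)\big)^{-2(1-\gamma/C)}\ln(1/\delta)\Big),$$
and $N^*=\infty$ for $\epsilon=0$.

The constant $c$ and the implied constants depend only on $K,M,C$, on $\kappa$ in (b), and on $\gamma$ in (c).

Binary-output channels fall under (a). With three or more outputs, part (c) shows that an input only halfway from the center to the capacity sphere can require nearly $1/\epsilon$ probes to discard.

We collect the tools used in the proofs. For every $u$ and $q$,

$$\sum_x u_xD(w_x\|q)=I(u,W)+D(uW\|q).\tag{2}$$

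Taking $q=v$ gives

$$C(W)-I(u,W)=\sum_xu_x\gamma_x+D(uW\|v).\tag{3}$$

By Eqs. 1 and 2, if all rows satisfy $D(w_x\|q)\le C$ and $q$ is a mixture of rows attaining equality, then the capacity is $C$ and the center is $q$.

We also use the classical *support reduction* (cf. [3, Sec. 4.5]). For any numbers $b_x$, the function $I(u',W)+\sum_x u'_xb_x$ is affine on the polytope of *pmf*s $u'$ with $u'W=uW$ and support inside that of $u$. The vertices of this polytope use linearly independent rows. So $u$ can be replaced by a *pmf* on linearly independent rows of its support without decreasing the function.

The divergence $D(p\|q)$ is the sum over $y$ of $\phi(p(y),q(y))$, where

$$\phi(a,b)=a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2.\tag{4}$$

We write $d(a\|b)$ for the binary divergence and $H$ for entropy.

Call $p$ and $p'$ *$r$-close* if $|\sqrt{p(y)}-\sqrt{p'(y)}|\le r$ for all $y$. Two channels are $r$-close if their corresponding rows are. Then $uW$ and $uW'$ are $r$-close by Minkowski's inequality. The functions $z^2$ and $-z^2\ln z^2$ are 2-Lipschitz on $[0,1]$, so $r$-closeness implies $\|p-p'\|_1\le2Mr$ and $|H(p)-H(p')|\le2Mr$. Therefore

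$$|I(u,W)-I(u,W')|\le4Mr,\tag{5}$$

$$|D(p\|q)-D(p'\|q)|\le2Mr\Big(1+\max_y\ln\frac1{q(y)}\Big).\tag{6}$$

By the binomial Chernoff bound and Eq. 4, an empirical *pmf* from $n$ samples fails to be $r$-close to its source with probability at most $2Me^{-nr^2}$. Set

$$r_j=\sqrt{2^{-j}\ln\big(4KM(j+1)^2/\delta\big)},\qquad j=0,1,\dots$$

Let $G$ be the event that, for all $x$ and $j$, the empirical *pmf* of the first $2^j$ probes of $x$ is $r_j$-close to $w_x$. A union bound gives $\mathbb P\{G\}\ge1-\delta$.

## III. Bounding the Elimination Time

Small losses from separate eliminations must not accumulate. We therefore preserve one quantity exactly, the pseudo-capacity [7]:

$$C_\epsilon(W)=\min_{q:\ \min_yq(y)\ge\epsilon/(2M)}\ \max_xD(w_x\|q),\qquad0\le\epsilon\le1.\tag{7}$$

The choice $q=(1-\epsilon/2)v+\epsilon/(2M)$ shows that $C(W)\le C_\epsilon(W)\le C(W)+\epsilon$.

Call $x$ *idle* in $W$ if $D(w_x\|q)<C_\epsilon(W)$ for every minimizer $q$ in Eq. 7. Removing idle inputs leaves $C_\epsilon$ unchanged. Indeed, if some feasible $q'$ did better on the remaining inputs, a small step from $q$ toward $q'$ would put every row strictly below $C_\epsilon(W)$.

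**Algorithm A** Safe input elimination

```
Input: ε, δ
S ← all inputs
for j = 0, 1, 2, ... do
    probe until every input in S has 2^j samples
    Γ ← channels on S that are r_j-close to the empirical channel
    remove from S each input that is idle in every channel of Γ
end for
```

On $G$ we always have $W_S\in\Gamma$, so $C_\epsilon(W_S)$ never changes. Hence $C(W_S)\ge C_\epsilon(W)-\epsilon\ge C(W)-\epsilon$, and Algorithm A is safe. The next lemma bounds its speed. Throughout, $\Lambda=\ln(1/\epsilon)$ and $\rho=1-\gamma/C$.

**Lemma III.1** *Stability of Idle Inputs.* In cases (a), (b) and (c) of Theorem II.1, with $c$ small enough, put respectively
$$r^*=c\gamma,\qquad r^*=c\gamma^2,\qquad r^*=c(\epsilon\Lambda)^\rho .$$
Let $W\in\mathcal W(C,\kappa)$, let $C(W_S)\ge C-\epsilon$, and let $x\in S$ have slack at least $\gamma$ in $W$. If $W'$ is $r$-close to $W_S$ with $r\le r^*$, then $x$ is idle in $W'$.

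*Proof.* Let $q$ be any minimizer in Eq. 7 for $W'$, and let $u$ be optimal for $W_S$. Put $\tilde v=uW'$, $f=\ln(v/q)$ and $\Delta=2\epsilon+8Mr$. We may assume $\Delta\le1$. By Eq. 5,

$$C-\Delta/2\le I(u,W')\le C_\epsilon(W')\le C+\Delta/2.\tag{8}$$

It suffices to prove $D(w'_x\|q)<C-\Delta/2$. Eqs. 2, 3 and 8 give

$$D(\tilde v\|q)\le\Delta,\qquad \sum_zu_z\gamma_z+D(uW\|v)\le\epsilon.\tag{9}$$

By Eq. 4, for every $y$,

$$\big|\sqrt{\tilde v(y)}-\sqrt{v(y)}\big|\le\sqrt\epsilon+r,\qquad\big|\sqrt{q(y)}-\sqrt{v(y)}\big|\le3\sqrt\Delta.\tag{10}$$

*Case (b).* For small $c$, Eq. 10 gives $\min_y q(y)\ge\kappa/2$ and $\|f\|_\infty=O(\sqrt\Delta)$. By Eq. 6,

$$D(w'_x\|q)\le C-\gamma+\|f\|_\infty+O(r).\tag{11}$$

Since $\Delta=O(c\gamma^2)$, the right side is below $C-\Delta/2$ for small $c$.

*Case (a).* The *pmf*s with entropy at least $C>\ln(M-1)$ form a compact set, and none has a zero entry. As $H(v)\ge C$, the entries of $v$ are bounded below by a constant. By Eq. 10, so are those of $q$. Thus Eq. 11 holds again, and it suffices to show $\|f\|_\infty=O(\Delta)$.

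For each $z\in S$, Eqs. 6 and 8 give
$$\langle w_z,f\rangle=D(w_z\|q)-C+\gamma_z\le\gamma_z+O(\Delta).$$
By Eq. 9, the positive parts of these numbers have $u$-average $O(\Delta)$. The numbers themselves have $u$-average $D(uW\|q)-D(uW\|v)\ge-\epsilon$. Consequently

$$\sum_zu_z|\langle w_z,f\rangle|=O(\Delta).\tag{12}$$

Consider the left side of Eq. 12 on the compact set of all triples $(u,W,f)$ with
$$\|f\|_\infty=1,\qquad I(u,W)\ge\tfrac12\big(C+\ln(M-1)\big).$$
If it vanished, the rows used by $u$ would span at most $M-1$ dimensions. Support reduction would then give $I(u,W)\le\ln(M-1)$, a contradiction. So it has a positive minimum. For small $c$, our pair $(u,W)$ satisfies the information constraint, and homogeneity in $f$ yields $\|f\|_\infty=O(\Delta)$.

*Case (c).* All estimates are for $\epsilon\to0$. Define
$$t_0=\frac{\epsilon^\rho(\gamma/\Lambda)^{1-\rho}}{2eM},\qquad\Delta_0=\frac{(1-\rho)\Lambda t_0}{8}=\Theta\big((\epsilon\Lambda)^\rho\big).$$
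For small $c$ we have $\Delta\le\Delta_0$. Write $p=w_x$, so that $D(p\|v)\le\rho C$. Define the rare outputs and their mass by
$$T=\{y:\ p(y)>0,\ v(y)<\Delta_0\Lambda^4\},\qquad P=\sum_{y\in T}p(y).$$
On the rest of the support of $p$, Eq. 10 gives $f(y)=O(\Lambda^{-2})$. Hence

$$D(p\|q)\le\rho C+\sum_{y\in T}p(y)f(y)+O(\Lambda^{-2}).\tag{13}$$

For $y\in T$, the constraint on $q$ gives $f(y)\le\ln(2Mv(y)/\epsilon)\le\Lambda$. If $P\le\gamma/(2\Lambda)$, the right side of Eq. 13 is therefore at most $C-\gamma/2+O(\Lambda^{-2})$.

Suppose instead that $P>\gamma/(2\Lambda)$, and put $L_y=\ln\frac{\gamma}{2eM\Lambda v(y)}$. Since $\sum_Tp(y)\ln p(y)\ge P\ln(P/M)$,

$$\sum_Tp(y)L_y\le\sum_Tp(y)\ln\frac{p(y)}{e\,v(y)}\le\sum_T\phi(p(y),v(y))\le\rho C.\tag{14}$$

We claim that

$$f(y)\le(1/\rho-1)L_y-1\qquad\text{for all }y\in T.\tag{15}$$

If $v(y)\le t_0$, let $z=2eMv(y)\le\epsilon^\rho(\gamma/\Lambda)^{1-\rho}$. Rearranging gives $\ln(z/\epsilon)\le(1/\rho-1)L_y$. Since $f(y)+1\le\ln(z/\epsilon)$, Eq. 15 follows.

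If $v(y)>t_0$, then $\tilde v(y)\ge v(y)/2$ by Eq. 10, because $\sqrt\epsilon+r=o(\sqrt{t_0})$. From $\phi(\tilde v(y),q(y))\le\Delta_0$ we get
$$f(y)\le\ln2+1+2\Delta_0/t_0\le2+(1-\rho)\Lambda/4.$$
Membership in $T$ gives $L_y\ge\rho\Lambda-O(\ln\Lambda)$. The right side of Eq. 15 is thus at least $(1-\rho)\Lambda-O(\ln\Lambda)$, which proves the claim.

Eqs. 13–15 now give $D(p\|q)\le C-P+O(\Lambda^{-2})$. For either range of $P$, we conclude that
$$D(p\|q)\le C-\frac{\gamma}{2\Lambda}+O(\Lambda^{-2}).$$
Replacing $p$ by $w'_x$ costs $O(r\Lambda)$ by Eq. 6. Both $r\Lambda$ and $\Delta$ are $o(1/\Lambda)$, so $x$ is idle. □

To obtain the upper bounds of Theorem II.1, run a single pass of Algorithm A with radius $r^*/2$ and $\lceil4(r^*)^{-2}\ln(2KM/\delta)\rceil$ probes per input. With probability at least $1-\delta$, the set $\Gamma$ contains $W$, and then all its members are $r^*$-close to $W$. The pass is therefore safe, and Lemma III.1 shows that it discards every input of slack at least $\gamma$.

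Algorithm A itself needs no knowledge of $C$, $\kappa$ or $\gamma$. On $G$, it has discarded these inputs once $2r_j\le r^*$. It attains the same bounds with $\ln(1/\delta)$ replaced by $\ln(1/\delta)+\ln\ln(1/r^*)$.

## IV. Channels That Delay Elimination

Each lower bound uses two channels and a *test input*. In $W^0\in\mathcal W(C,\kappa)$, the test input has slack $\gamma$. In $W^1$, removing it lowers capacity by more than $\epsilon$.

For a procedure as in the definition of $N^*$, the event that the test input is discarded within $N^*$ probes has probability at least $1/2$ under $W^0$ and at most $\delta$ under $W^1$. The chain rule and data processing give

$$N^*\max_xD(w^0_x\|w^1_x)\ge d(\tfrac12\|\delta)\ge\tfrac14\ln(1/\delta).\tag{16}$$

Our channels have at most $2M-1$ rows. Any further inputs repeat a row other than the test row.

Along the segment from the uniform *pmf* on $m\ge2$ letters to a fixed point mass, $\ln m-H$ increases from $0$ to $\ln m$. It is smooth with positive derivative in the interior. Let $a_m(g)$ be the point where it equals $g$. On compact subsets of $(0,\ln m)$, the map $a_m$ is Lipschitz and its entries are bounded away from zero. Bounding $D$ by the $\chi^2$ divergence gives, on such subsets,

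$$D\big(a_m(g)\|a_m(g')\big)=O\big((g-g')^2\big).\tag{17}$$

*Proof of the lower bound in (a).* Both channels contain the $M$ cyclic shifts of $a_M(C)$. These rows alone have capacity $C$ and a uniform center. The test row is $a_M(C-\gamma)$ in $W^0$ and $a_M(C+\gamma)$ in $W^1$.

In $W^1$, use the test row and the $M-1$ nontrivial shifts with equal weights. The output is within $O(\gamma)$ of uniform, so Eq. 2 gives
$$I=C+\gamma/M-O(\gamma^2)>C+\epsilon .$$
Eqs. 16 and 17 finish the proof. □

Below the threshold, $M-1$ outputs suffice to carry the capacity. We use the remaining output as an erasure, whose probability under the center will be hard to learn. Let $v_s$ put mass $s$ on the erasure and be uniform elsewhere.

A *block* with erasure probability $\theta$ and shape $a$ consists of $M-1$ rows. Each erases with probability $\theta$ and otherwise follows its own cyclic shift of the *pmf* $a$. The *value* of the block is $g=(1-\theta)(\ln(M-1)-H(a))$. Its rows average to $v_\theta$, and each satisfies

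$$D(\text{row}\,\|v_s)=g+d(\theta\|s).\tag{18}$$

Let $B(\theta,g)$ be the block with shape $a_{M-1}(g/(1-\theta))$. Fix $\theta_0\in(0,1/2]$ with $C/(1-\theta_0)<\ln(M-1)$.

**Lemma IV.1** *Two Competing Blocks.* Suppose $0<s<\mu<t<p\le\theta_0$ satisfy
$$d(p\|\mu)=C,\qquad d(p\|t)=C-\gamma,\qquad\mu\le p/2,\qquad d(s\|\mu)>2\epsilon,$$
and suppose $J=d(s\|t)+d(t\|s)\le C/2$. Define two channels by

| | First block | Second block | Test row |
|---|---|---|---|
| $W^0$ | $B(t,C)$ | $B(s,\,C-d(s\Vert t))$ | $v_p$ |
| $W^1$ | $B(t,\,C-d(t\Vert s))$ | $B(s,C)$ | $v_p$ |

Then $W^0$ has capacity $C$ and center $v_t$, and its test input has slack $\gamma$. Removing the test input from $W^1$ loses more than $\epsilon$. Moreover, $\max_xD(w^0_x\|w^1_x)=O(J^2)$.

*Proof.* By Eq. 18, all block rows of $W^0$ are at divergence $C$ from $v_t$, which is the average of the first block. The test row is at divergence $d(p\|t)=C-\gamma$. This proves the first assertion.

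Likewise, the block rows of $W^1$ have capacity $C$ and center $v_s$. Give the test row weight $\lambda=(\mu-s)/(p-s)\le1/2$, and spread the rest evenly over the second block. The output is $v_\mu$, so

$$I=(1-\lambda)\big(C+d(s\|\mu)\big)+\lambda C\ge C+\tfrac12d(s\|\mu)>C+\epsilon.\tag{19}$$

Corresponding block rows have the same erasure probability. Their shape parameters lie in $[C/2,\,C/(1-\theta_0)]$ and differ by at most $2J$, so Eq. 17 gives the last assertion. □

It remains to choose the parameters. As $z$ increases over $(0,p)$, the function $d(p\|z)$ decreases from $\infty$ to $0$ with negative derivative, and

$$p\ln(p/z)-p\le d(p\|z)\le p\ln(p/z).\tag{20}$$

*Proof of the lower bound in (b).* Fix $p=\min(\theta_0,C)$, and define $\mu,t<p$ by the two equations of Lemma IV.1. Eq. 20 gives $\mu\le p/e$. The number $\mu$ does not depend on $\gamma$, and $t=\mu+O(\gamma)$.

Put $s=\mu-2\gamma$. Pinsker's inequality gives $d(s\|\mu)\ge8\gamma^2>2\epsilon$, while $J=O(\gamma^2)$. For small $\gamma$, every entry of both channels exceeds a constant $\kappa_0(M,C)>0$, and hence so does every entry of the center. Eq. 16 yields $N^*=\Omega(\gamma^{-4}\ln(1/\delta))$. □

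*Proof of the lower bound in (c).* Put $s=\epsilon$ and $\mu=9\epsilon$, so that $d(s\|\mu)\ge4\epsilon$ by Eq. 4. Let $p>\mu$ solve $d(p\|\mu)=C$. With $h$ the binary entropy, this reads $p\ln(1/\mu)=C+h(p)+O(\epsilon)$. Thus $p=\Theta(1/\Lambda)$.

Let $t\in(\mu,p)$ solve $d(p\|t)=\rho C$. By Eq. 20,
$$\ln(p/\mu)=C/p+O(1),\qquad\ln(p/t)=\rho C/p+O(1).$$
Therefore $t=\Theta(p(\mu/p)^\rho)=\Theta(\epsilon^\rho\Lambda^{\rho-1})$, and
$$J\le2t+t\Lambda=O\big((\epsilon\Lambda)^\rho\big).$$
All hypotheses of Lemma IV.1 hold for small $\epsilon$, and Eq. 16 gives the bound.

A $(0,\delta)$-safe procedure is $(\epsilon,\delta)$-safe for every $\epsilon>0$, so $N^*=\infty$ when $\epsilon=0$. This completes the proof of Theorem II.1. □

## V. Results for Sampling Algorithms

The first pass of Algorithm 2 in [1] probes each input $n$ times and forms the sets
$$\Gamma_x=\{w:D(\hat w_x\|w)\le\xi_n\}$$
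around the empirical rows $\hat w_x$. It finds the least capacity $R_L$ among channels with rows in these sets, and the center $v^-$ of a minimizing channel. We take this optimization to be exact. It then discards $x$ if

$$D(\hat w_x\|v^-)<R_L-m_n.\tag{21}$$

In [1], the radius $\xi_n$ has order $\ln n/n$ or $\ln\ln n/n$, and the margin is $m_n=O(\sqrt{\xi_n}\ln(1/\xi_n))$. The next theorem covers both choices.

**Theorem V.1** *Failure of Small Margins.* Suppose $\xi_n\to0$, $n\xi_n\to\infty$ and $m_n=o(\xi_n^{1/4})$. For each large $n$ there is a channel with 7 inputs and 4 outputs, with all entries above an absolute positive constant, such that the following holds. With probability tending to one, Eq. 21 discards an input whose removal lowers capacity by $\Omega(\sqrt{\xi_n})$.

*Proof.* The idea is to make the pessimistic optimization favor the wrong block.

Choose positive, nonuniform *pmf*s $a,b$ on three letters with equal entropy and with $\mathrm{Var}_a(\ln a)<\mathrm{Var}_b(\ln b)$. To obtain them, start from $(0,\frac12,\frac12)$ and the *pmf* $(1-2\beta,\beta,\beta)$, $0<\beta<1/3$, of entropy $\ln2$. Their variances are zero and positive, respectively. Move both slightly toward uniform, keeping their entropies equal. Let $g_0=\ln3-H(a)$.

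For a small constant $c_1>0$ chosen below, set
$$r=\sqrt{2\xi_n},\quad\eta=c_1\sqrt r,\quad t=\tfrac14,\quad\mu=t-\eta,\quad s=t-2\eta,\quad C_0=(1-s)g_0 .$$
The channel has the form of $W^1$ in Lemma IV.1, with different shapes:

- The first block has erasure probability $t$ and value $g_1=C_0-d(t\|s)$. Since $g_1/(1-t)\to g_0$, we can choose its shape to converge to $a$.
- The second block has erasure probability $s$ and shape $b$, so its value is $C_0$.
- The test row is $v_p$, where $p>\mu$ solves $d(p\|\mu)=C_0$. Since $0<3g_0/4<\ln4$, $p$ converges to a point of $(1/4,1)$.

The calculation in Eq. 19 does not depend on the shapes. It shows that removing the test row loses at least $\frac12d(s\|\mu)\ge\eta^2=\Omega(\sqrt{\xi_n})$.

Let $F_x(q)=\min_{w\in\Gamma_x}D(w\|q)$. By Eq. 1, $R_L=\min_q\max_xF_x(q)$, and $v^-$ attains this minimum. Since $n\xi_n\to\infty$, we may work on an event of probability tending to one on which $\hat w_x-w_x=o(r)$ for all $x$.

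The set $\Gamma_x$ then lies within $O(r)$ of $w_x$. In that range,
$$D(\hat w_x\|w)=\frac12\sum_y\frac{(w(y)-w_x(y))^2}{w_x(y)}+o(r^2),$$
$$D(w\|q)=D(w_x\|q)+\langle w-w_x,\ln(w_x/q)\rangle+O(r^2).$$
Let $\sigma_x(q)$ be the standard deviation of $\ln(w_x/q)$ under $w_x$. The Cauchy–Schwarz inequality and its equality case give

$$F_x(q)=D(w_x\|q)-r\sigma_x(q)+o(r),\tag{22}$$

uniformly over $q$ with entries bounded away from zero. This includes $v^-$, which is a mixture of members of the sets $\Gamma_x$.

At $q=v_t$, the variances in the first block converge to
$$\sigma_a^2=(1-t)\mathrm{Var}_a(\ln a)+t(1-t)g_0^2 .$$
Those in the second block converge to the corresponding $\sigma_b^2>\sigma_a^2$. Since $J=d(s\|t)+d(t\|s)=O(\eta^2)$, we can fix $c_1$ so that $J\le r(\sigma_b-\sigma_a)$.

The divergences from $v_t$ are $g_1$ for the first block, $g_1+J$ for the second, and $C_0-\Theta(\eta)$ for the test row. As $g_1=C_0-O(r)$ and $r=o(\eta)$, Eq. 22 gives
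$$R_L\le g_1-r\sigma_a+o(r).$$
In the other direction, average $F_x(v^-)\le R_L$ over the first block. With $\bar\sigma$ the average of $\sigma_x$ over that block, Eq. 2 gives
$$R_L\ge g_1+D(v_t\|v^-)-r\bar\sigma(v^-)-o(r).$$
Together these imply $R_L=C_0+O(r)$ and
$$D(v_t\|v^-)\le r\big(\bar\sigma(v^-)-\sigma_a\big)+o(r).$$
The right side is $O(r)$, so $v^-\to v_t$. Then $\bar\sigma(v^-)\to\sigma_a$, and the right side is in fact $o(r)$. Pinsker's inequality gives $v^--v_t=o(\eta)$.

For the test input, it follows that
$$D(\hat w_x\|v^-)=d(p\|t)+o(\eta)=R_L-\Theta(\eta).$$
Since $m_n=o(\eta)$, Eq. 21 discards it. □

Further sampling cannot recover this loss. The theorem does not affect the validity of $R_L$ as a lower bound; what fails is its convergence to capacity.

The exponent $1/4$ is exact. Suppose the center has entries at least $\kappa>0$ and each true row lies in its set $\Gamma_x$. Eqs. 6, 8 and 10, with $\epsilon=0$ and $r=2\sqrt{\xi_n}$, show that $R_L-D(\hat w_x\|v^-)=\gamma_x+O(\xi_n^{1/4})$. For large $n$, a margin equal to a sufficiently large multiple of $\xi_n^{1/4}$, depending on $M$ and $\kappa$, therefore retains every input of zero slack.

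We next ask whether a better rule could restore the saving $K/M$. Call an algorithm *correct* if on every $K\times M$ channel, with probability at least $1-\delta$, it stops and outputs $(u,R)$ with
$$C(W)-\epsilon\le R\le I(u,W).$$
A *round-robin elimination algorithm* works in sweeps, each of which probes every surviving input once. Between sweeps it may discard inputs or stop, by any rule. Its output $u$ uses only surviving inputs. The strategy of [1] has this form.

**Theorem V.2** *Limits of Round-Robin Elimination.* For large even $k$, let $M=2k$, $K=2k+\binom k{k/2}$, $\epsilon=1/K$ and $\delta=1/16$. Sampling all inputs equally gives a correct algorithm with $K^3\ln^{O(1)}K$ probes. There is a $K\times M$ channel on which:

1. every correct round-robin elimination algorithm uses $\Omega(K^3/\ln^5K)$ probes with probability at least $1/2$;
2. Algorithm B below, which is correct, uses at most $K^2\ln^{O(1)}K$ probes with probability at least $1-\delta$.

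Algorithm B never discards an input, and can return to any input later.

**Algorithm B** Sampling without elimination

```
Input: ε, δ
probe every input once and set j(x) ← 0 for all x
loop
    Ŵ ← empirical channel
    b_x ← 4M r_{j(x)} ln(8M/ε) for all x
    u ← a maximizer of I(u,Ŵ) + Σ u_x b_x using at most M inputs
    β ← Σ u_x b_x
    R ← I(u,Ŵ) − β − ε/4
    if β ≤ ε/4 then output (u,R) and stop
    choose x maximizing u_x b_x
    double the samples of x and set j(x) ← j(x) + 1
end loop
```

*Proof.* Note that $M=\Theta(\ln K)$. For the baseline, take $\lceil(8M/\epsilon)^2\ln(2KM/\delta)\rceil$ probes per input. Output an optimal $u$ for the empirical channel $\hat W$, with $R=C(\hat W)-\epsilon/2$. Eq. 5 shows that this is correct.

*The channel.* Outputs are pairs in $\{0,1\}\times\{1,\dots,k\}$. Let $U$ be uniform on $\{1,\dots,k\}$, let $e_i$ be the point mass at $i$, and put $\eta=k\sqrt\epsilon$, which tends to zero. For $1\le i\le k$ and for each $\omega\in\{\pm1\}^k$ with zero sum, define
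$$\pi_i=(1-\eta)U+\eta e_i,\qquad p_\omega(z)=\frac{1+\omega_z/2}{k},\qquad q_\omega(z)=\frac{1-\eta\omega_z}{k}.$$
The average of all the $\pi_i$ is $U$. The average of those with $\omega_i=-1$ is $q_\omega$. For every *pmf* $\pi$,

$$D(\pi\|q_\omega)=D(\pi\|U)+\alpha_0+\alpha_1\langle\pi,\omega\rangle,\tag{23}$$

where $\alpha_0=-\frac12\ln(1-\eta^2)$ and $\alpha_1=\operatorname{artanh}\eta$. Set
$$D_0=D(p_\omega\|U)=\tfrac34\ln\tfrac32+\tfrac14\ln\tfrac12,\qquad C=D_0+\alpha_0+\alpha_1\Big(\frac12-\frac2k\Big).$$

For $q$ equal to $U$ or to some $q_\omega$, define a channel $W[q]$ whose two output components are independent given the input:

- For each $i$ there are two *core* inputs. Their first components follow the two shifts of $a_2(C-D(\pi_i\|q))$, and their second components follow $\pi_i$.
- For each $\omega$ there is one *test* input. Its first component is a fair bit, and its second follows $p_\omega$.

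The arguments of $a_2$ tend uniformly to $D_0\in(0,\ln2)$, so the rows are well defined. Every core row is at divergence $C$ from the product of a fair bit and $q$, and this product is a mixture of core rows.

Our example is $W[U]$. It has capacity $C$, and every test input has slack $C-D_0\ge\eta/4$.

*Proof of item 1.* Consider $W[q_\omega]$. For $\omega'\ne\omega$, the two vectors differ in at least two places, so $\langle p_{\omega'},\omega\rangle\le\frac12-\frac2k$. By Eq. 23, $D(p_{\omega'}\|q_\omega)\le C$. Hence $W[q_\omega]$ without test input $\omega$ has capacity $C$.

That input has divergence $C+2\alpha_1/k$. Give it weight $\lambda=\alpha_1/k$, and spread the rest evenly over the core inputs with $\omega_i=-1$. Since
$$\chi^2(p_\omega\|q_\omega)=\frac{(1/2+\eta)^2}{1-\eta^2}\le1,$$
Eq. 2 gives
$$I\ge C+2\lambda\alpha_1/k-\lambda^2=C+\alpha_1^2/k^2>C+\epsilon .$$
A correct output on $W[q_\omega]$ must therefore have $R>C$ and must use input $\omega$.

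Let $E_\omega$ be the event that, within $n$ sweeps, the algorithm discards $\omega$ or stops with $R\le C$. Under $W[q_\omega]$ this event has probability at most $\delta$.

The channels $W[U]$ and $W[q_\omega]$ differ only in their $2k$ core rows. By Eq. 23, the arguments of $a_2$ differ by $|\alpha_0+\alpha_1\eta\omega_i|=O(\eta^2)$. By Eq. 17 and the chain rule, the two laws of the first $n$ sweeps have divergence $O(nk\eta^4)=O(nk^5/K^2)$.

Take $n$ to be the integer part of a small constant times $K^2/k^5$. Pinsker's inequality then gives $\mathbb P\{E_\omega\}\le1/8$ under $W[U]$, for every $\omega$. By Markov's inequality, with probability at least $3/4$, at most half of these events occur. Also, the algorithm outputs $R>C$ on $W[U]$ with probability at most $\delta$. So with probability at least $11/16$, at least half of the test inputs are each probed $n$ times. This proves item 1.

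*Proof of item 2.* The maximizer required by Algorithm B exists by support reduction. For $0<\tau\le1/e$, the derivative of $-z\ln z$ on $(0,1]$ is bounded in absolute value by $\ln(1/\tau)+\max(0,\ln(\tau/z))$. Integrating gives
$$|H(p)-H(p')|\le\|p-p'\|_1\ln(1/\tau)+M\tau .$$
Take $\tau=\epsilon/(8M)$. For any channel $W$, on the event $G$ and for all $u'$,
$$|I(u',W)-I(u',\hat W)|\le\sum_xu'_xb_x+\epsilon/4 .$$
The choice of $u$ then gives, at every iteration,
$$R\le I(u,W)\le C(W)\le R+2\beta+\epsilon/2 .$$
So the output meets the requirement whenever the algorithm stops.

If it does not stop, then $\beta>\epsilon/4$, and Eq. 3 gives $\sum_zu_z\gamma_z\le4\beta$. The chosen input satisfies $u_xb_x\ge\beta/M$, and hence
$$b_x\ge\frac{\max(\gamma_x,\epsilon)}{4M}.$$
By the definitions of $b_x$ and $r_j$, input $x$ receives at most $\max(\gamma_x,\epsilon)^{-2}\ln^{O(1)}K$ probes. In particular, the algorithm stops on $G$, so it is correct. On $W[U]$, the total number of probes is at most
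$$\big(2k\epsilon^{-2}+16K\eta^{-2}\big)\ln^{O(1)}K=K^2\ln^{O(1)}K.\qquad\square$$

## VI. Conclusions and Future Work

Discarding a channel input costs the same as discarding a bandit arm when capacity exceeds $\ln(M-1)$. Below that threshold, nearly indistinguishable channels can have substantially different centers. The worst-case cost then rises to $\gamma^{-4}$, or to a power of $1/\epsilon$ when outputs can be rare. The same instability invalidates the margin of [1] and can remove almost all the benefit of round-robin elimination. In our example, an algorithm that can return to any input keeps that benefit.

These are worst-case results, and they do not contradict the savings observed on random Dirichlet channels in [1]. We have not determined the cost at $C=\ln(M-1)$ exactly, or the optimal dependence of the constants on the alphabet sizes. We also counted only probes. An efficient implementation of the test in Algorithm A remains to be found.
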